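# THE MAXIMAL ORDER OF MODIFIED NEWTON METHODS THAT REMEMBER ONLY DERIVATIVE VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study predictor-corrector methods of McDougall-Wotherspoon type in which the derivative is evaluated at an analytic mean and both slopes are quotients of analytic functions of the derivative values computed so far. The order is measured by the limiting ratio of successive error exponents for a generic function. We prove that the maximal order in this class is $2.7606\ldots$, the largest root of $\lambda^4-2\lambda^3-2\lambda^2-\lambda+2$. It is attained by rational slopes with growing memory. We also give a method with fixed memory and no divided differences, which converges locally with R-order at least $2.639$ at every simple zero of a $C^4$ function. Its efficiency exceeds that of the secant method.

*Mathematics Subject Classification.* 65H05.

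*Key words and phrases.* Newton method, predictor-corrector method, method with memory, means, maximal order.

## 1. Introduction

Let $\alpha$ be a simple zero of a real function $f$. A method of order $p$ with $k$ evaluations per step has efficiency $p^{1/k}$. This is $1.4142$ for the Newton method and $1.6180$ for the secant method.

King [5], Werner [12] and, later, McDougall and Wotherspoon [6] obtained order $1+\sqrt2$ at the cost of a Newton step. The method of [6] is a case of the following scheme. Given $x_0$, put

$$s_0=f'(x_0),\qquad x_1=x_0-\frac{f(x_0)}{s_0},\tag{1.1}$$

and for $n\ge1$,

$$x_n^*=x_n-\frac{f(x_n)}{p_n},\qquad s_n=f'\big(M(x_n,x_n^*)\big),\qquad x_{n+1}=x_n-\frac{f(x_n)}{q_n}.\tag{1.2}$$

In [6], $M$ is the arithmetic mean, $p_n=s_{n-1}$ and $q_n=s_n$. Jain, Bhatta and Jnawali [4] showed that the harmonic and geometric means give the same order (for $\alpha\ne0$). They reached order $3.5615$ by appending a secant step. That step needs two more values of $f$. It also divides by a quantity tending to zero, and its runs in [4] end in division by zero.

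Higher orders at Newton's cost are known if old function values are kept and divided differences are formed. Two-point interpolation gives $1+\sqrt3$ [10, 7, 3]. Longer memory gives orders approaching 3, which is optimal when $f$ and $f'$ are evaluated at the same points [1]. Averaging derivative values as in [11, 8] gives order 3, but requires a third evaluation. For (1.1)-(1.2) with slopes formed from derivative values alone, $1+\sqrt2$ is the best order known to us.

Our first aim is to exceed this order without a divided difference. Section 2 gives such a method, of R-order at least $2.639$. It rests on the observation that the old derivative values determine the ratios of successive errors approximately, so these ratios need not be computed by division.

Our second aim is to find how far the order can be raised by choosing the mean and the slopes. We allow any analytic mean and any quotients of analytic functions of $s_0,s_1,\ldots$ as slopes. As in [4], the order is read from the exponents of $e_0$ in the successive errors. Sections 3 and 4 show that the maximal order is

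$$\lambda=2.7606\ldots,\qquad \lambda^4-2\lambda^3-2\lambda^2-\lambda+2=0 .$$

Thus the derivative values alone, with no record of their nodes, suffice to pass $1+\sqrt3$ for generic $f$.

The bound uses variations of $f$ that preserve the observed data. This idea goes back to Brent, Winograd and Wolfe [1], and also underlies Colbrook's proof [2] of the Kung-Traub conjecture. The cancellation of leading terms in Section 4 is a form of subduction [9].

Throughout, we write

$$f(\alpha+\xi)=c\xi+b\xi^2+a_3\xi^3+\cdots,\qquad e_n=x_n-\alpha,\qquad \varphi_n=f(x_n)/e_n,$$

with $\varphi_n=c$ if $e_n=0$, and

$$\varepsilon_n=1-\varphi_n/p_n,\qquad \rho_n=1-\varphi_n/q_n .$$

Then $x_n^*-\alpha=\varepsilon_ne_n$ and $e_{n+1}=\rho_ne_n$.

## 2. A Method without Divided Differences

We propose (1.1)-(1.2) with the following slopes. Put $p_1=s_0$ and $g_1=r_0=m_0=0$. For $n\ge1$ let

$$t_n=1-\frac{s_n}{p_n},\qquad q_n=s_n-t_ng_n,\qquad p_{n+1}=q_n-g_n.\tag{2.1}$$

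Once $s_{n+1}$ is known, let

$$m_n=\frac{s_n-s_{n+1}}{1+t_n},\qquad r_n=\frac{t_n(m_n-g_n)}{q_n},\tag{2.2}$$

$$g_{n+1}=r_nm_n+r_{n-1}^3\,(m_n-r_{n-1}m_{n-1}).\tag{2.3}$$

Here $t_n$ estimates $\varepsilon_n$ and $r_n$ estimates $\rho_n$. The number $h_n=\varphi_n-c$ is predicted by $g_n$ and is measured, one step later, by $m_n$.

**Theorem 2.1.** *Let $f$ be $C^4$ near a simple zero $\alpha$. Let $M$ be symmetric and $C^3$ near $(\alpha,\alpha)$, with $M(x,x)=x$. For $x_0$ sufficiently close to $\alpha$, the method* (1.1)-(1.2), (2.1)-(2.3) *is well defined and converges with R-order at least $\mu=2.6390\ldots$, the positive root of*

$$\mu^4=\mu^3+2\mu^2+5\mu+3 .$$

*Its denominators $p_n$, $q_n$ and $1+t_n$ tend to $f'(\alpha)$, $f'(\alpha)$ and $1$, respectively.*

*Proof.* Put $\beta=(2\mu+3)/\mu^3=0.450\ldots$ and $\gamma=\mu\beta=1.188\ldots$. Then

$$\beta+\gamma=\mu-1,\qquad \mu\gamma=2+3/\mu .$$

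Fix $\nu\in(2.6,\mu)$ and let $\sigma_n=\eta^{\nu^n}$, where $\eta>0$ is small. We prove that

$$|e_n|\le\sigma_n,\qquad|\varepsilon_n|\le\sigma_n^\beta,\qquad|h_n-g_n|\le\sigma_n^\gamma,\qquad|\rho_n|\le\sigma_n^{\nu-1}.\tag{2.4}$$

The implied constants below are independent of $n$ and $\eta$.

Suppose the first three bounds hold at an index $j\ge1$. For a constant $\kappa$,

$$M(x_j,x_j^*)-\alpha=\tfrac12(1+\varepsilon_j)e_j+\kappa(1-\varepsilon_j)^2e_j^2+O(e_j^3).$$

With $K=2b\kappa-a_3/4$, Taylor expansion gives

$$s_j=c+(1+\varepsilon_j)h_j+Ke_j^2+O(\sigma_j^{2+\beta}).\tag{2.5}$$

Hence $t_j=\varepsilon_j+O(\sigma_j^{1+\beta})$ and

$$q_j-\varphi_j=t_j(h_j-g_j)+Ke_j^2+O(\sigma_j^{2+\beta}).\tag{2.6}$$

In particular $q_j=c+O(\sigma_j)$ and $\rho_j=O(\sigma_j^{\mu-1})$. So for small $\eta$ the fourth bound in (2.4) follows from the other three, and $|e_{j+1}|\le\sigma_{j+1}$. By (2.1) and (2.5),

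$$p_{j+1}=c+(1+t_j)(h_j-g_j)+O(\sigma_j^2).$$

Thus $\varepsilon_{j+1}=O(\sigma_j^\gamma)$. Since $\gamma>\nu\beta$, the second bound holds at $j+1$.

It remains to propagate the third bound. We have $s_{j+1}=c+O(\sigma_j^\nu)$, so $m_j=h_j+O(\sigma_j^2)$. Then (2.6) gives

$$\rho_j-r_j=Ke_j^2/c+O(\sigma_j^{2+\beta}).\tag{2.7}$$

Also $h_{j+1}=\rho_jh_j+O(\sigma_j^{\nu+1})$, and $\nu+1>3+\beta$. With $K'=Kb/c$, it follows that

$$h_{j+1}-r_jm_j=K'e_j^3+O(\sigma_j^{3+\beta}).\tag{2.8}$$

Now assume (2.4) at $n-1$ and $n$, where $n\ge2$. By (2.7) and (2.8),

$$r_{n-1}=O(\sigma_{n-1}^{\nu-1}),\qquad r_{n-1}e_{n-1}=e_n+O(\sigma_{n-1}^3),$$

$$m_n-r_{n-1}m_{n-1}=K'e_{n-1}^3+O(\sigma_{n-1}^{3+\beta}).$$

The last term of (2.3) therefore equals

$$K'e_n^3+O\big(\sigma_n^{2+3/\nu}+\sigma_n^{3+\beta/\nu}\big).$$

Both exponents exceed $\mu\gamma=3.136\ldots$. Subtracting this from (2.8) at $j=n$ gives $h_{n+1}-g_{n+1}=O(\sigma_n^{\mu\gamma})$. Since $\mu>\nu$, the third bound holds at $n+1$.

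For fixed $\eta$, (2.4) holds at $n=1,2$ when $x_0$ is close to $\alpha$, by continuity. Hence it holds for all $n\geq1$, and the denominators have the stated limits. The four quantities in (2.4) tend to zero, so the induction can be restarted at a later index with any other $\nu\in(2.6,\mu)$. The R-order is thus at least $\mu$. $\square$

**Remark 2.2.** The efficiency is at least $\sqrt\mu=1.6245\ldots$, which exceeds that of the secant method. The theorem covers the arithmetic mean and, when $\alpha\neq0$, the harmonic and geometric means.

## 3. The Limit of Faster Convergence

Call (1.1)-(1.2) *admissible* if it satisfies the following conditions.

- $M$ is symmetric and analytic near $(\alpha,\alpha)$, and $M(x,x)=x$.
- $p_n=P_n(s_0,\ldots,s_{n-1})$ and $q_n=C_n(s_0,\ldots,s_n)$. Here $P_n$ and $C_n$ are quotients of real analytic functions defined near the points $(c,\ldots,c)$, with $c$ in an open interval not containing $0$.
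- These quotients are defined on the expansions described below, and $p_n,q_n=c+O(e_0)$.

The rules may change with $n$ and may have poles on the diagonal. Asymmetric means are treated in Remark 3.4.

Fix $\alpha$ and $b\ne0$, and regard $a_1=c,a_3,a_4,\ldots$ as variables. Every quantity in the method is then a Laurent series in $e=e_0$. Its coefficients lie in the fraction field of the ring of polynomials in $a_3,a_4,\ldots$ over the analytic functions of $c$.

Let $v$ denote the order in $e$. In this section and the next, $O(g)$ and $o(g)$ denote series of order at least $v(g)$ and greater than $v(g)$. A *unit* is a series of order $0$.

Put $L_n=v(e_n)$, so that $L_0=1$ and $L_1=2$. The method has *order* $p$ if the $L_n$ are finite and $L_{n+1}/L_n\to p$.

Call a smooth $f$ *generic* if its Taylor coefficients avoid the zeros and poles of the countably many leading coefficients involved. For such an $f$, the error $e_n$ vanishes to order exactly $L_n$ as $x_0\to\alpha$. An estimate $|e_{n+1}|\le C|e_n|^p$ for all $x_0$ near $\alpha$ therefore forces $L_{n+1}\ge pL_n$.

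**Theorem 3.1.** *Consider an admissible method with finite exponents $L_n$.*

(a) *If $L_{n+1}>2L_n$ for all large $n$, then $L_n=O(\lambda^n)$ as $n\to\infty$.*

(b) *In every case, $\liminf L_{n+1}/L_n\le\lambda$.*

To prepare for the proof, we attach to a series $g$ the row

$$dg=\Big(e\frac{\partial g}{\partial e},\ \frac{\partial g}{\partial a_1},\ \frac{\partial g}{\partial a_3},\ \frac{\partial g}{\partial a_4},\ldots\Big),$$

with columns numbered $0,1,3,4,\ldots$. Let $\Sigma_n$ be the span of $ds_0,\ldots,ds_n$ over the Laurent series. Admissibility gives $dp_{n+1},dq_n\in\Sigma_n$.

Let $\Omega_n=ds_0\wedge\cdots\wedge ds_n$. The order of a wedge product is the least order of its maximal minors. When $\Omega_n\ne0$, put

$$v_n(X)=v(\Omega_n\wedge X)-v(\Omega_n).$$

This depends only on $\Sigma_n$ and on $X$ modulo $\Sigma_n$. It satisfies $v_n(gX)=v(g)+v_n(X)$ and $v_n(X+Y)\ge\min(v_n(X),v_n(Y))$, with equality if the two values differ. Differentiation does not lower orders, so Laplace expansion gives

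$$v_n(dg)\ge v(g).\tag{3.1}$$

Call a row *$n$-small* if it vanishes in columns $0,1$ and is $O(e_n^{k-1})$ in each column $k\ge3$. Finally, with empty sums equal to zero, put

$$T_n=L_0+\cdots+L_n,\qquad D_n=3L_{n-1}+T_{n-2},\qquad \ell_j=\min(L_j,L_{j+1}-L_j),$$

$$w(j,1)=0,\qquad w(j,k)=(k-1)L_j+\ell_j\quad(k\ge3).$$

**Lemma 3.2.** *There are units $u_j$ and rows $\Lambda_j$, vanishing in column $0$, such that $ds_{j+1}\equiv u_{j+1}\Lambda_j$ modulo $\Sigma_j$, and the following hold.*

(i) *$\Lambda_j[1]=1/b+o(1)$. For $k\ge3$, $v(\Lambda_j[k])\ge w(j,k)$, with equality for all but at most one $k$.*

(ii) *If $j=0$ or $L_{j+1}>2L_j$, then for every $k\ge3$ the entry $\Lambda_j[k]$ is a nonzero real multiple of $(1+o(1))e_j^k/c$.*

(iii) *For $n\ge1$, $d\varphi_n\equiv\tau_n\,dc+E_n$ modulo $\Sigma_n$, where $E_n$ is $n$-small and*

$$\tau_n=\frac{\varepsilon_n}{1+\varepsilon_n}+O(e_n)=\frac{p_n-s_n}{2p_n-s_n}+O(e_n).$$

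*Proof.* Let $H(\xi)=\sum_{k=1,3,4,\ldots}\xi^k\,da_k$ and $z_n=M(x_n,x_n^*)$. We have $ds_0=u_0(de+B_0)$, with $u_0=f''(x_0)$ and $B_0=H'(e)/u_0$.

For $n\ge1$, the chain rule gives $ds_n\equiv u_n(de_n+B_n)$ modulo $\Sigma_{n-1}$, where

$$u_n=f''(z_n)\Big(M_1+M_2\Big(1-\frac{f'(x_n)}{p_n}\Big)\Big)=b(1+\varepsilon_n)+O(e_n),$$

$$u_nB_n=H'(z_n-\alpha)-\frac{f''(z_n)M_2}{p_n}H(e_n).$$

Here $M_1,M_2=\frac12+O(e_n)$ are the partial derivatives of $M$ at $(x_n,x_n^*)$. Thus

$$B_n[1]=\frac{1+O(e_n)}{u_n},\qquad B_n[k]=\Big(\frac{k2^{1-k}}b+o(1)\Big)e_n^{k-1}.$$

Put $q_0=s_0$ and $\chi_j=1-f'(x_j)/q_j$. Modulo $\Sigma_j$ we have

$$de_j\equiv-B_j,\qquad de_{j+1}\equiv\chi_j\,de_j-H(e_j)/q_j.$$

We may therefore take

$$\Lambda_j=B_{j+1}-\chi_jB_j-H(e_j)/q_j.$$

Note that $\chi_0=0$ and $\chi_j=\rho_j-(b/c+o(1))e_j$. The assertion about column 1 follows.

For $k\ge3$, the entry $B_{j+1}[k]$ has order greater than $w(j,k)$. This settles the case $j=0$. For $j\ge1$, the coefficient of $e^{\ell_j}$ in $\Lambda_j[k]/e_j^{k-1}$ has the form $Ak2^{1-k}+A'$, with $A,A'$ independent of $k$. If $\ell_j<L_j$ then $A\neq0$, and if $\ell_j=L_j$ then $A'\ne0$. Since $k2^{1-k}$ is strictly decreasing for $k\ge2$, (i) follows. If $\rho_j=o(e_j)$, then

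$$\Lambda_j[k]=(k2^{1-k}-1+o(1))\,e_j^k/c,$$

which proves (ii).

Finally, $d\varphi_n=(b+O(e_n))\,de_n+H(e_n)/e_n$. Substituting $de_n\equiv-B_n$ and using $s_n=\varphi_n+O(e_n)$ gives (iii). $\square$

**Lemma 3.3.** *Suppose that $n\ge1$ and $L_{j+1}>2L_j$ for $1\le j<n$. Alternatively, suppose that this inequality holds for all large $j$ and that $n$ is sufficiently large. Then $\Omega_n$ has a unique minor of least order, in the columns $0,1,3,\ldots,n+1$. Up to sign and a factor $1+o(1)$, this minor is*

$$u_0\cdots u_n\,e\,\Lambda_{n-1}[1]\prod_{j\le n-2}\Lambda_j[n+1-j].\tag{3.2}$$

*Moreover, for every $n$-small row $E$,*

$$v_n(dc)=v_n(ds_{n+1})=D_n\ge L_n,\qquad v_n(E)\ge2L_n+T_{n-2}.\tag{3.3}$$

*Proof.* We have

$$\Omega_n=u_0\cdots u_n\,(de+B_0)\wedge\Lambda_0\wedge\cdots\wedge\Lambda_{n-1}.$$

A term of a minor assigns these rows to distinct columns. Give $\Lambda_j$ the cost $w(j,k)$ in column $k$.

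For $k<k'$, the difference $w(j,k')-w(j,k)$ is positive and strictly increasing in $j$. For $k=1$ this uses $2L_j+\ell_j<2L_{j+1}$. By exchanging pairs, we see that the unique cheapest assignment of the $\Lambda_j$ uses the smallest available columns, with later rows in earlier columns.

The row $de+B_0$ costs $1$ in column $0$ and at least $2$ in each column $k\ge3$. It costs $0$ in column $1$, but excluding the other rows from that column costs at least $3$. So it takes column $0$.

By Lemma 3.2, the entries in the cheapest assignment have exactly their stated orders. Under the alternative hypothesis this holds because the finitely many early rows receive large columns. This proves (3.2).

Wedging with $dc$ deletes column $1$. The same argument then assigns $\Lambda_j$ to column $n+2-j$, so

$$v_n(dc)=w(n-1,3)+T_{n-2}=D_n.$$

Since $v(c-s_n)=L_n$, (3.1) gives $D_n\ge L_n$.

Deleting a column $k\ge3$ shifts the rows $j\le n+1-k$ by one place. Hence $v_n(da_k)\ge T_{n+1-k}$, and

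$$v_n(E)\ge\min_{k\ge3}\big((k-1)L_n+T_{n+1-k}\big)=2L_n+T_{n-2}>D_n.$$

As $\Lambda_n$ is a unit multiple of $dc$ plus an $n$-small row, $v_n(ds_{n+1})=D_n$. $\square$

*Proof of Theorem 3.1.* Assume the hypothesis of (a), and take $n$ large throughout. The integer $L_n-T_{n-1}$ is eventually strictly increasing, so $T_{n-1}\le L_n$. Therefore

$$D_n\le4L_{n-1},\qquad D_{n-1}<L_n,\qquad D_{n+1}=D_n+3L_n-2L_{n-1}\ge2D_n.$$

By Lemma 3.2(iii), modulo $\Sigma_{n-1}$ the row $d\tau_n$ is a unit multiple of $ds_n$ plus a row with entries $O(e_n)$. Thus (3.1) and (3.3) give

$$v(\tau_n)\le v_{n-1}(d\tau_n)=D_{n-1}.$$

Also $d\rho_n\equiv-d\varphi_n/q_n$ modulo $\Sigma_n$, so

$$L_{n+1}-L_n\le v_n(d\varphi_n).\tag{3.4}$$

Put

$$\delta_n=L_{n+1}-L_n-D_n-D_{n-1}.$$

If $D_{n-1}+3L_{n-1}<2L_n$, then $v_n(\tau_n\,dc)<v_n(E_n)$ by (3.3), and (3.4) gives $\delta_n\le0$.

We show that any positive $\delta_n$ is offset by the preceding term. If $\delta_n>0$, then

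$$2L_n\le3L_{n-1}+D_{n-1}.\tag{3.5}$$

Using $L_{n+1}\le D_{n+1}$ and $L_{n-1}\le D_{n-1}$, we obtain

$$\delta_n\le2L_n-2L_{n-1}-D_{n-1}\le L_{n-1},\tag{3.6}$$

$$-\delta_{n-1}\ge D_{n-2}+\tfrac12(D_{n-1}-L_{n-1})\ge D_{n-2}.$$

Now $L_{n-1}=L_{n-2}+D_{n-2}+D_{n-3}+\delta_{n-2}$. If $\delta_{n-2}\le0$, this is at most $\frac52D_{n-2}$. Otherwise (3.5) and (3.6) at $n-2$ give $L_{n-2}\le\frac34D_{n-2}$ and $\delta_{n-2}\le\frac13D_{n-2}$. In both cases $L_{n-1}\le\frac{31}{12}D_{n-2}<\lambda D_{n-2}$.

Hence $\delta_n>0$ implies $\delta_n+\lambda\delta_{n-1}<0$. The partial sums of $\sum\lambda^{-n-1}\delta_n$ are therefore bounded above.

With $L_j=0$ for $j<0$, we have

$$\delta_n=L_{n+1}-\sum_{i\ge1}A_iL_{n+1-i},\qquad (A_i)=(1,3,4,2,2,2,\ldots).$$

The equation defining $\lambda$ says that $\sum A_i\lambda^{-i}=1$. Consequently

$$\sum_{n=0}^{N-1}\lambda^{-n-1}\delta_n=-1+\sum_{j=0}^N\lambda^{-j}L_j\Big(1-\sum_{i\le N-j}A_i\lambda^{-i}\Big)\ge\lambda^{-N}L_N-1.$$

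This proves (a). If (b) failed, the hypothesis of (a) would hold while $L_n/\lambda^n\to\infty$. $\square$

**Remark 3.4.** Part (b) also holds for asymmetric analytic means. If $M_1(\alpha,\alpha)=\frac12$, the proof is unchanged. Let $M_1(\alpha,\alpha)=\theta\in(0,1)$ with $\theta\ne\frac12$, and suppose that (b) fails.

In Lemma 3.2, $\Lambda_j[1]$ is still a unit, $\tau_n=1-1/(2\theta)+o(1)$ is now a unit, and $k2^{1-k}$ becomes $k\theta^{k-2}/2$. This last sequence takes each value at most twice, and equals $1$ for at most one $k\ge3$. Omitting that column gives, for large $n$,

$$W_n:=v(\Omega_n\wedge dc)\le1+\sum_{j<n}w(j,n+3-j).$$

The lower bounds on minors remain valid. So for $n$-small $E$,

$$v(\Omega_n\wedge E)-W_n\ge2L_n-4L_{n-1}-T_{n-2}>0 .$$

Hence $v(\Omega_{n+1})=W_n$, and (3.4) gives $L_{n+1}-L_n\le W_n-W_{n-1}$. Summing yields

$$L_{n+1}\le\sum_{i\ge2}(i+2)L_{n+1-i}+\text{const}.$$

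This is impossible, since $\sum_{i\ge2}(i+2)\lambda^{-i}<0.95$.

## 4. A Method of Maximal Order

We now show that the bound is attained.

**Theorem 4.1.** *Let $M$ be the arithmetic mean. There are rational functions $P_n,C_n$, independent of $\alpha$ and $b\neq0$, for which* (1.1)-(1.2) *is admissible and*

$$\sum_{n\ge0}L_nx^n=\frac{1-x^3}{1-2x-2x^2-x^3+2x^4}.\tag{4.1}$$

*This method has order exactly $\lambda$.*

Replacing $f$ by $\xi\mapsto bf(\alpha+\xi/b)$ leaves every $s_n$ unchanged, so we may take $b=1$. For $n\geq1$, put

$$\mathcal K_n=\mathbb R(s_0,\ldots,s_n),\qquad \mathcal R_n=\mathbb R(c,a_3,\ldots,a_{n+1}).$$

In this section all series have rational functions of $c,a_3,\ldots$ as coefficients. We need a converse to (3.1).

**Lemma 4.2.** *Suppose $\mathcal K_n$ contains $y_0,\ldots,y_n$ with leading terms $e,c,a_3,\ldots,a_{n+1}$. Then every nonzero element of $\mathcal K_n$ has its leading coefficient in $\mathcal R_n$. Moreover, for each series $g$ and each integer $m\le v_n(dg)$, some $r\in\mathcal K_n$ satisfies $v(g-r)\ge m$.*

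*Proof.* Up to $o(1)$, the rows $dy_0/e,dy_1,\ldots,dy_n$ are the unit rows of the columns $0,1,3,\ldots,n+1$. So they form a basis of $\Sigma_n$ whose wedge has order $0$.

Let $G$ be the leading coefficient of $g\neq0$. Adjoin the row $dg$ and a column $k>n+1$. The resulting minor is

$$\frac{\partial G}{\partial a_k}\,e^{v(g)}+o(g).\tag{4.2}$$

If $G\notin\mathcal R_n$, it follows that $v_n(dg)=v(g)$. This proves the first assertion, because $v_n(dg)=\infty$ for $g\in\mathcal K_n$.

If $v(g)<m$, it also shows that $G\in\mathcal R_n$. Subtracting $G(y_1,\ldots,y_n)y_0^{v(g)}$ then raises the order of $g$ and preserves $v_n(dg)$. Finitely many such subtractions produce $r$. $\square$

*Proof of Theorem 4.1.* For this construction set $D_0=1$. We arrange that

$$L_{n+1}=L_n+D_n+D_{n-1}>2L_n\qquad(n\ge1).\tag{4.3}$$

The induction hypothesis at $n$ has three parts: (4.3) holds at the earlier indices, the hypothesis of Lemma 4.2 holds, and $v(\varepsilon_n)\ge D_{n-1}$. For $n=1$, take $p_1=s_0$, $y_0=(s_0-s_1)/2$ and $y_1=s_0$.

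At stage $n$ we have

$$D_{n-1}\le L_n,\qquad D_{n-1}+3L_{n-1}\le2L_n .$$

For $n=1$ this is immediate. For $n\ge2$ it follows from (4.3) and $D_{n-1}\ge L_{n-1}$. Lemmas 3.2(iii) and 3.3 now give

$$v_n(d\varphi_n)\ge D_{n-1}+D_n,\qquad v_n(dc)=D_n.$$

By Lemma 4.2, choose $q_n,p_{n+1}\in\mathcal K_n$ with

$$v(\varphi_n-q_n)=D_{n-1}+D_n,\qquad v(c-p_{n+1})\ge D_n.$$

To obtain equality in the first condition, add $y_0^{D_{n-1}+D_n}$ if necessary. Since $D_n\ge L_n$, (4.3) holds at $n$. Also $v(\varepsilon_{n+1})\ge D_n$.

It remains to construct $y_{n+1}$. By (3.1), (3.3) and Lemma 4.2, some $g=s_{n+1}-r$ with $r\in\mathcal K_n$ has order exactly $D_n$. Let $G$ be its leading coefficient.

Up to sign and a factor $1+o(1)$, the minors (4.2) are minors of $\Omega_{n+1}$ divided by the least minor of $\Omega_n$. Lemma 3.3 at $n+1$ therefore shows that $\partial G/\partial a_k=0$ for $k>n+2$. By (3.2) and Lemma 3.2(ii), $U=\partial G/\partial a_{n+2}$ is a nonzero real multiple of the leading coefficient of

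$$c^{-1}e_{n-1}^3\prod_{j\le n-2}e_j .$$

For $j<n$, the element $s_j-s_{j+1}$ of $\mathcal K_n$ has the same leading term as $e_j$, up to a real factor. Hence $U\in\mathcal R_n$. It follows that $G=Ua_{n+2}+V$ with $V\in\mathcal R_n$. The element

$$y_{n+1}=\frac{g\,y_0^{-D_n}-V(y_1,\ldots,y_n)}{U(y_1,\ldots,y_n)}$$

has leading term $a_{n+2}$. This completes the induction.

From (4.3), $L_2=6$ and

$$\Big(1-\sum_{i\geq1} A_ix^i\Big)\sum_{n\geq0} L_nx^n=1+x+x^2,$$

which is (4.1). All the $A_i$ are positive, so $1/\lambda$ is the only zero of the first factor in $|x|\le1/\lambda$, and it is simple. Thus $L_n/\lambda^n$ has a positive limit. $\square$

**Remark 4.3.** The memory of this method grows with $n$. Restarting after every $N$ steps gives a rational iteration with bounded memory. For generic smooth $f$, it converges locally with order $L_N$ per cycle. Its order per step, $L_N^{1/N}$, tends to $\lambda$, and so exceeds $1+\sqrt3$ for large $N$.

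## 5. Algorithm and Examples

The method of Section 2 can be implemented as follows.

**Algorithm 5.1.**

*Step* 1: Choose $x_0$, a tolerance and an iteration limit. Compute (1.1), and set $p_1=s_0$, $g_1=r_0=m_0=0$ and $n=1$.

*Step* 2: Compute $x_n^*$ and $s_n$ from (1.2).

*Step* 3: If $n\ge2$, compute $m_{n-1}$, $r_{n-1}$ and $g_n$ from (2.2)-(2.3).

*Step* 4: Compute (2.1) and $x_{n+1}=x_n-f(x_n)/q_n$.

*Step* 5: Stop if $|x_{n+1}-x_n|$ is below the tolerance or the limit is reached. Otherwise increase $n$ and return to Step 2.

**Example 5.2.** The gain in Theorem 4.1 already appears in $x_2$. With $p_1=s_0$,

$$s_1-\varphi_1=\frac{2b^3}{c^2}e_0^3+O(e_0^4),\qquad s_0-s_1=2be_0+O(e_0^2).$$

Hence the choice

$$q_1=s_1-\frac{(s_0-s_1)^3}{4s_1^2}$$

gives $e_2=O(e_0^6)$, in place of $O(e_0^5)$ in [4, 6]. Table 1 lists the later exponents.

**Table 1.** The exponent $L_n$ for generic $f$

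| $n$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| Newton method | 1 | 2 | 4 | 8 | 16 | 32 | 64 | 128 |
| Mean-based methods of [4, 6] | 1 | 2 | 5 | 12 | 29 | 70 | 169 | 408 |
| Theorem 4.1 | 1 | 2 | 6 | 16 | 44 | 122 | 336 | 928 |

Table 2 compares efficiencies. The hybrid method of [4] evaluates $f$ at three points and $f'$ at one. We therefore count four evaluations for it, rather than the three counted there.

**Table 2.** Orders and efficiencies

| Method | Order | Evaluations | Efficiency | Denominators tending to zero |
|---|---|---|---|---|
| Hybrid [4] | 3.5615 | 4 | 1.3738 | yes |
| Mean-based [4, 6] | 2.4142 | 2 | 1.5538 | no |
| Secant | 1.6180 | 1 | 1.6180 | yes |
| Theorem 2.1 | at least 2.6390 | 2 | at least 1.6245 | no |
| Two-point interpolation [10, 3] | 2.7321 | 2 | 1.6529 | yes |
| Theorem 4.1 (generic $f$) | 2.7606 | 2 | 1.6615 | allowed |

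## 6. Conclusion

Among admissible methods, measured by the limiting ratio of generic error exponents, the order $1+\sqrt2$ can be raised to $2.7606\ldots$ and no further. The arithmetic mean already attains this value. An R-order of at least $2.639$ is available for every $C^4$ function with a simple zero, using fixed memory and no denominator that tends to zero.

Our bound does not concern methods that store old function values or nodes. We have not determined whether $\lambda$ can be approached by rules without poles on the diagonal, or whether the hypothesis in Theorem 3.1(a) can be removed.
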